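\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\argmin}{\mathop{\arg\,\min}}

\begin{document}
\title{A Short Convergence Proof for SADM via Residual Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Model-based methods reduce robust regression to a sequence of non-smooth convex problems. Moharrer, Kamran, Yeh, and Ioannidis solve these with a stochastic ADMM variant called SADM. Their main theorem gives it an $O(\log T/T)$ rate, by way of the regret theory of online ADMM. We prove the theorem directly. The dual variable and the primal residual of SADM contract together, so both are $O(1/t)$ on every sample path. A weighted mean of the two primal iterates performs subgradient descent, and the textbook analysis of that method then applies. The proof needs fewer hypotheses and gives a faster rate for the infeasibility gap.
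\end{abstract}

\section{Introduction}\label{sec:intro}
Regression becomes less sensitive to outliers when the squared error is replaced by an $\ell_p$ norm, $p\geq 1$. Given samples $\xi_1,\ldots,\xi_n$, this leads to the problem
\begin{equation}\label{eq:problem}
\min_{\theta\in\mathcal{C}}\ \frac1n\sum_{i=1}^n\|F(\theta;\xi_i)\|_p+g(\theta),
\end{equation}
where $F(\cdot;\xi_i):\reals^d\to\reals^N$ is smooth, $g$ is a convex regularizer, and $\mathcal{C}$ is a convex set. Moharrer et al.~\cite{mkyi} apply \emph{Model-Based Optimization} (MBO) \cite{ochs} to Prob.~\eqref{eq:problem}, and solve the resulting sub-problems with their \emph{Stochastic Alternating Direction Method} (SADM). Their main result \cite[Thm.~1]{mkyi} bounds its infeasibility gap, its expected error, and the tail of its error.

Most of the work behind that result is imported. Its proof checks five conditions in order to invoke a theorem of Wang and Banerjee \cite[Thm.~6]{wb13}, which supplies one regret bound for the objective and another for the constraint violation. These rest on a primal-dual inequality for the Alternating Direction Method of Multipliers (ADMM), with three telescoping sequences: one for each primal block and one for the multiplier.

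This paper uses none of that machinery. Our contributions are as follows:
\begin{itemize}
\item We show that a weighted norm of the dual variable and the primal residual shrinks by a fixed factor at each step, up to an $O(1/t)$ error. The argument involves no optimal solution, no strong convexity, and no probability.
\item We deduce all three claims of the theorem. Feasibility follows from the triangle inequality. The two error bounds follow from the single telescoping sum of ordinary subgradient descent, together with Azuma's inequality.
\item We treat SADM exactly as it is defined in \cite{mkyi}, which differs slightly from the algorithm covered by \cite{wb13}. We also correct the values of the constants given in the appendix of \cite{mkyi}.
\end{itemize}
Sec.~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:mbo} recalls the sub-problem. Sec.~\ref{sec:sadm} states the algorithm and the theorem, and Sec.~\ref{sec:conclusion} concludes. The entire proof is in Appendices~\ref{app:thm} and~\ref{app:lem}.

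\section{Related Work}\label{sec:related}
\noindent\textbf{Online and Stochastic ADMM.} The only earlier argument for the theorem that we know of is the one in \cite{mkyi}, built on \cite{wb12,wb13}. It leaves two points open. First, online ADMM carries the unscaled multiplier from one step to the next, whereas SADM carries the scaled one; the two algorithms differ when the penalty varies. Second, the required subgradient bound is verified on $\mathcal{C}$, which the first primal iterate may leave. Neither issue arises in our proof.

Ouyang et al.~\cite{ouyang} obtain an $O(\log T/T)$ rate for a different, linearized method, with a fixed penalty and a first block confined to a compact set. Deng et al.~\cite{deng} obtain non-ergodic rates for an accelerated linearized method with a growing penalty and a smooth loss. Both proceed through primal-dual inequalities.

\noindent\textbf{ADMM as a Gradient Method.} Wang and Banerjee \cite[Eq.~(27)]{wb12} observe that, without the proximal term, adding the two optimality conditions of online ADMM gives an implicit subgradient step. Our Eq.~\eqref{eq:sgd} is that observation with the proximal term kept. Zhou et al.~\cite{zhou} and Li \cite{li} use the smallness of the residual to reduce stochastic ADMM to a one-variable iteration, when deriving its continuous-time limit. Our new ingredient is the contraction in Lemma~\ref{lem:small}, which makes such a reduction work for non-smooth losses and hard constraints.

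\noindent\textbf{Subgradient Descent.} The telescoping argument for step sizes $1/t$ is that of Hazan et al.~\cite{hazan}. The final martingale step is the standard online-to-batch conversion \cite{cesa}, which \cite{mkyi} also uses.

\section{Robust Regression via MBO}\label{sec:mbo}
\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $[n]$ for $\{1,\ldots,n\}$, and $\chi_{\mathcal{C}}$ for the function equal to $0$ on $\mathcal{C}$ and to $\infty$ elsewhere. Our $x_t$, $z_t$, $c$, and $f$ are the $\theta_1^t$, $\theta_2^t$, $\theta^k$, and $F^{(k)}$ of \cite{mkyi}.

\noindent\textbf{The Sub-problem.} Let $c\in\mathcal{C}$ be the current MBO iterate, let $J_i$ be the Jacobian of $F(\cdot;\xi_i)$ at $c$, and fix $h>0$. Define
\begin{align*}
\ell_i(\theta)&\triangleq\|F(c;\xi_i)+J_i(\theta-c)\|_p, &
f_i(\theta)&\triangleq\ell_i(\theta)+\frac h2\|\theta-c\|^2,\\
f(\theta)&\triangleq\frac1n\sum_{i\in[n]}f_i(\theta), &
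G(\theta)&\triangleq g(\theta)+\chi_{\mathcal{C}}(\theta).
\end{align*}
The sub-problem is to find the minimizer $\theta^*$ of $f+G$. Each $\ell_i$ is convex and $L$-Lipschitz on all of $\reals^d$, with $L\triangleq N^{1/p}\sqrt d\,M_D$, where $M_D>0$ bounds the entries of the Jacobians in absolute value. We use nothing else about $\ell_i$.

\section{Stochastic Alternating Direction Method of Multipliers}\label{sec:sadm}
\subsection{SADM}
The algorithm starts from $x_1=z_1=u_1=0$.\footnote{The starting index is $0$ in Sec.~5.1 of \cite{mkyi} and $1$ in its App.~D. We follow the latter, since the method requires $\rho_t,\gamma_t>0$.} At step $t\geq1$, it draws $i_t\in[n]$ uniformly and independently of the past, and sets
\begin{subequations}\label{eq:sadm}
\begin{align}
x_{t+1}&:=\argmin_x\ f_{i_t}(x)+\frac{\rho_t}{2}\|x-z_t+u_t\|^2+\frac{\gamma_t}{2}\|x-x_t\|^2,\\
z_{t+1}&:=\argmin_z\ G(z)+\frac{\rho_t}{2}\|x_{t+1}-z+u_t\|^2,\\
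u_{t+1}&:=u_t+x_{t+1}-z_{t+1}.
\end{align}
\end{subequations}

\subsection{Convergence}
As in \cite{mkyi}, the time averages and their error are
\[
\bar x_T\triangleq\frac1T\sum_{t=1}^Tx_t,\quad
\bar z_T\triangleq\frac1T\sum_{t=1}^Tz_{t+1},\quad
R^T\triangleq f(\bar x_T)+G(\bar z_T)-f(\theta^*)-G(\theta^*).
\]

\begin{theorem}\label{thm:main}
Let $\mathcal{C}$ be convex and compact, and let $D>0$ bound the diameter of $\mathcal{C}\cup\{0\}$. Let $g$ be $L_g$-Lipschitz and $\beta$-strongly convex on $\mathcal{C}$, and take $\gamma_t=ht$ and $\rho_t=\beta t$. There are constants $k_0,k_1,k_2>0$, depending only on $h,\beta,L,L_g,D$, such that for all $T\geq3$ and $M>0$,
\begin{subequations}
\begin{align}
\|\bar x_T-\bar z_T\|&\leq k_0\frac{\log T}{T}\quad\text{on every sample path},\label{eq:feas}\\
\big|\E[R^T]\big|&\leq k_1\frac{\log T}{T},\label{eq:mean}\\
\mathbb{P}\Big(R^T\geq k_1\frac{\log T}{T}+k_2\frac{M}{\sqrt T}\Big)&\leq e^{-M^2/2}.\label{eq:tail}
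\end{align}
\end{subequations}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. This statement implies the three claims of \cite[Thm.~1]{mkyi}. First, that theorem asserts the rate in \eqref{eq:feas} only for the \emph{square} of the gap. Second, \eqref{eq:mean} is its bound in expectation. Third, \eqref{eq:tail} is its tail bound, with $e^{-M^2/2}$ in place of $e^{-M^2/16}$. Its additional hypotheses, that $g(0)=0$, $g\geq0$, and $F$ is bounded, are not needed. When the Jacobians are bounded on $\mathcal{C}$, as assumed there, the same constants serve for all MBO iterations.

Our constants are explicit, but they are not those listed in App.~C of \cite{mkyi}. In particular, our $k_1$ is larger: it involves $L_g$ and grows polynomially with $h/\beta$. Some growth is unavoidable. Appendix~\ref{app:const} shows that the tail bound is false for \eqref{eq:sadm} with the listed value of $k_1$, which stays bounded as $\beta\to0$. Finally, the proof also covers mini-batches and the multiplier convention of online ADMM (Appendix~\ref{app:batch}).

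\section{Conclusion}\label{sec:conclusion}
The guarantees of SADM follow from one contraction estimate and the analysis of subgradient descent. We have not optimized the dependence of $k_1$ on $h/\beta$, and its true order remains open. It would also be of interest to find a similar contraction when the two blocks are coupled by a general linear constraint.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}
Dividing $f_i$, $g$, $\rho_t$, and $\gamma_t$ by $h+\beta$ leaves the iterates unchanged and only rescales $R^T$. We may therefore assume that $h+\beta=1$. Let $r_t\triangleq x_t-z_t$. By first-order optimality, the steps \eqref{eq:sadm} read
\begin{subequations}\label{eq:opt}
\begin{align}
x_{t+1}&=z_t+hr_t-\beta u_t-s_t/t\quad\text{for some }s_t\in\partial f_{i_t}(x_{t+1}),\label{eq:optx}\\
q_t&\triangleq\beta t\,u_{t+1}\in\partial G(z_{t+1}),\label{eq:optz}\\
r_{t+1}&=u_{t+1}-u_t.\label{eq:optu}
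\end{align}
\end{subequations}
Consider the weighted mean $w_t\triangleq hx_t+\beta z_t$. Since $w_t=z_t+hr_t$ and $w_{t+1}=x_{t+1}-\beta r_{t+1}$, Eq.~\eqref{eq:opt} gives the subgradient step
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-(s_t+q_t)/t.
\end{equation}
The next lemma, proved in Appendix~\ref{app:lem}, ensures that these subgradients are bounded and are taken close to $w_{t+1}$.

\begin{lemma}\label{lem:small}
There is a constant $B$, depending only on $h,\beta,L,L_g,D$, such that $\|r_t\|\leq B/t$ and $\|u_t\|\leq B/t$ for all $t\geq1$ and every sample path.
\end{lemma}

Let $K\triangleq L+D+B$. As $z_t\in\mathcal{C}\cup\{0\}$, all $x_t$ and $z_t$ lie in the ball of radius $D+B$ about $c$. On this ball the subgradients of $f_i$ have norm at most $K$, so $f_i$ and $f$ are $K$-Lipschitz there. With \eqref{eq:opt}, the lemma thus gives
\begin{equation}\label{eq:bounds}
\|s_t\|\leq K,\qquad\|q_t\|\leq K,\qquad\|r_t\|\leq K/t,\qquad\|x_{t+1}-z_t\|\leq2K/t.
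\end{equation}

\noindent\textbf{Feasibility.} By \eqref{eq:bounds}, $x_t-z_{t+1}=r_t+(z_t-x_{t+1})+r_{t+1}$ has norm at most $4K/t$. Since $\sum_{t\leq T}1/t\leq2\log T$ for $T\geq3$, averaging gives \eqref{eq:feas} with $k_0=8K$.

\smallskip
\noindent\textbf{Descent.} We use in turn the strong convexity of $f_{i_t}$ and $G$, the convexity of $\|\cdot\|^2$, and \eqref{eq:sgd} together with $2\langle a-b,b\rangle\leq\|a\|^2-\|b\|^2$:
\begin{align}
&f_{i_t}(x_{t+1})+G(z_{t+1})-f_{i_t}(\theta^*)-G(\theta^*)\nonumber\\
&\ \leq\langle s_t,x_{t+1}-\theta^*\rangle+\langle q_t,z_{t+1}-\theta^*\rangle-\tfrac h2\|x_{t+1}-\theta^*\|^2-\tfrac\beta2\|z_{t+1}-\theta^*\|^2\nonumber\\
&\ \leq\langle s_t+q_t,w_{t+1}-\theta^*\rangle-\tfrac12\|w_{t+1}-\theta^*\|^2+\langle\beta s_t-hq_t,r_{t+1}\rangle\nonumber\\
&\ \leq\tfrac t2\|w_t-\theta^*\|^2-\tfrac{t+1}2\|w_{t+1}-\theta^*\|^2+K^2/t.\label{eq:descent}
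\end{align}
Define the sampling error $\delta_t\triangleq(f-f_{i_t})(z_t)-(f-f_{i_t})(\theta^*)$. By \eqref{eq:bounds}, we have $f(x_t)\leq f(z_t)+K^2/t$ and $f_{i_t}(z_t)\leq f_{i_t}(x_{t+1})+2K^2/t$. Hence
\[
f(x_t)-f(\theta^*)\leq f_{i_t}(x_{t+1})-f_{i_t}(\theta^*)+\delta_t+3K^2/t.
\]
Add this to \eqref{eq:descent} and sum over $t\in[T]$. The distances telescope, and Jensen's inequality yields
\begin{equation}\label{eq:path}
TR^T\leq\frac{D^2}{2}+8K^2\log T+\sum_{t=1}^T\delta_t\leq k_1\log T+\sum_{t=1}^T\delta_t,\qquad k_1\triangleq9K^2.
\end{equation}

\noindent\textbf{Sampling.} The point $z_t$ is determined by $i_1,\ldots,i_{t-1}$, so $\delta_t$ has mean zero given these indices. Taking expectations in \eqref{eq:path} gives the upper bound in \eqref{eq:mean}. The lower bound follows from \eqref{eq:feas}, because the optimality of $\theta^*$ implies $R^T\geq f(\bar x_T)-f(\bar z_T)\geq-K\|\bar x_T-\bar z_T\|$.

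The quadratic terms cancel in $f-f_i$, so this function is $2L$-Lipschitz and $|\delta_t|\leq k_2\triangleq2LD$. Azuma's inequality \cite{azuma} states that martingale differences bounded in absolute value by $k_2$ satisfy $\mathbb{P}(\sum_{t\leq T}\delta_t\geq k_2M\sqrt T)\leq e^{-M^2/2}$. With \eqref{eq:path}, this gives \eqref{eq:tail}.\qed

\section{Proof of Lemma~\ref{lem:small}}\label{app:lem}
Recall that $h+\beta=1$. We show that $E_t\triangleq(h\|r_t\|^2+\beta\|u_t\|^2)^{1/2}$ contracts. Fix $t\geq2$, and put $v\triangleq u_{t+1}-hu_t$ and $\Delta\triangleq z_{t+1}-z_t$. Expanding the squares, we find
\begin{equation}\label{eq:energy}
E_{t+1}^2=h\|u_{t+1}-u_t\|^2+\beta\|u_{t+1}\|^2=\|v\|^2+h\beta\|u_t\|^2.
\end{equation}
To bound $v$, substitute \eqref{eq:optx} into $u_{t+1}+z_{t+1}=u_t+x_{t+1}$:
\begin{equation}\label{eq:sum}
v+\Delta=hr_t-s_t/t.
\end{equation}
The two vectors on the left can hardly cancel. Indeed, $z_t,z_{t+1}\in\mathcal{C}$, and \eqref{eq:optz} at steps $t-1$ and $t$ gives
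\[
\beta(t-1)\langle u_t,\Delta\rangle\leq g(z_{t+1})-g(z_t)\leq\beta t\langle u_{t+1},\Delta\rangle.
\]
The middle term is at most $L_g\|\Delta\|$ in absolute value. Therefore $\langle v,\Delta\rangle\geq-\epsilon\|\Delta\|$ with $\epsilon\triangleq3L_g/(\beta t)$, and
\[
\|v+\Delta\|^2\geq\|v\|^2-2\epsilon\|\Delta\|+\|\Delta\|^2\geq\|v\|^2-\epsilon^2.
\]
By \eqref{eq:sum}, it follows that $\|v\|\leq h\|r_t\|+\|s_t\|/t+\epsilon$. Insert this into \eqref{eq:energy}. Since $h^2\|r_t\|^2+h\beta\|u_t\|^2=hE_t^2$, the triangle inequality in $\reals^2$ gives the contraction
\begin{equation}\label{eq:contract}
E_{t+1}\leq\sqrt h\,E_t+\|s_t\|/t+\epsilon.
\end{equation}

It remains to bound $s_t$. For every $t\geq1$, we have $s_t=\ell'+h(x_{t+1}-c)$ with $\ell'\in\partial\ell_{i_t}(x_{t+1})$, so \eqref{eq:optx} gives
\[
(1+h/t)\,s_t=\ell'+h(z_t-c)+h(hr_t-\beta u_t).
\]
As $\|hr_t-\beta u_t\|\leq E_t$ by convexity, we get $\|s_t\|\leq L+D+hE_t$. Thus \eqref{eq:contract} implies
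\[
E_{t+1}\leq\sqrt h\,\frac{t+1}{t}\,E_t+\frac At,\qquad A\triangleq L+2D+3L_g/\beta.
\]
This also holds for $t=1$, because $E_1=0$ and $E_2=\|s_1+z_2\|\leq L+2D$. Unrolling the recursion and writing $m=t-1-j$, we obtain
\[
tE_t\leq A\sum_{j=1}^{t-1}\frac{t^2}{j(j+1)}\,h^{(t-1-j)/2}\leq A\sum_{m\geq0}(m+2)(m+1)h^{m/2}=\frac{2A}{(1-\sqrt h)^3}.
\]
The lemma follows with $B\triangleq2A(1-\sqrt h)^{-3}(h\beta)^{-1/2}$.\qed

\section{Batches and Rescaled Multipliers}\label{app:batch}
\begin{corollary}
Theorem~\ref{thm:main} holds with the same constants if (a) $f_{i_t}$ is replaced by an average over a fixed number of independent uniform samples, or (b) $u_t$ is replaced by $(1-1/t)u_t$ on the right-hand sides of \eqref{eq:sadm}, which amounts to carrying the unscaled multiplier.
\end{corollary}
\begin{proof}
For (a), treat each possible batch as a single sample; an average of the $\ell_i$ is again convex and $L$-Lipschitz. For (b), make the same replacement in \eqref{eq:opt}, in \eqref{eq:energy}, and in the definition of $v$. Identities \eqref{eq:sgd} and \eqref{eq:sum} are unchanged, and every estimate remains valid because $0\leq1-1/t\leq1$.\qed
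\end{proof}

\section{The Constants in the Tail Bound}\label{app:const}
This appendix plays no part in the proof. App.~C of \cite{mkyi} lists $k_2=M$, apparently a misprint, and a value of $k_1$ that equals $\log3/(2\log2)$ on the instances below. We show that no $k_1$ independent of $\beta$ works on them.

Take $n=d=N=h=1$, $\mathcal{C}=\{0\}$, $g(\theta)=\beta\theta^2/2$, and $F(\theta;\xi_1)=b+\theta$. Nothing is random, so letting $M\to0$ in the tail bound would give $R^T\leq k_1\log T/T$. Given $T\geq6$, set $\beta=25/T^2$, and take $b>0$ so large that $b+x_t>0$ for all $t\leq T$. Then $z_t=0$, $R^T\geq\bar x_T=u_T/T$, and the optimality condition is
\[
(t+1)x_{t+1}-tx_t=-1-\beta t\,u_{t+1},
\]
whose solution does not depend on $b$. Summing twice gives the triangular system $u=-a-\beta Vu$, where
\[
a_t\triangleq\sum_{j\leq t}\frac{j-1}{j},\qquad(Vu)_t\triangleq\sum_{j\leq t}\sum_{i\leq j}\frac{i-1}{j}\,u_i.
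\]
Induction on $m$ shows that $0\leq(V^ma)_t\leq\binom{t+2m}{2m+1}$, and that $(V^ma)_t\sim t^{2m+1}/((2m+1)!!)^2$ as $t\to\infty$. The first bound gives
\[
\frac{\beta^m(V^ma)_T}{T}\leq\frac{25^m}{(2m+1)!}\prod_{i=1}^{2m}\Big(1+\frac i6\Big),
\]
which is summable in $m$ by the ratio test. Hence $u=-\sum_{m\geq0}(-\beta V)^ma$ on $[T]$, and by dominated convergence
\[
\lim_{T\to\infty}\frac{u_T}{T}=-\sum_{m\geq0}\frac{(-25)^m}{((2m+1)!!)^2}\geq-1+1.417-0.438+0.090-0.014>0.05.
\]
Here the terms $m=1,2$ cancel, and the later terms alternate in sign and decrease in size. So $R^T>0.05$ for all large $T$. This forces $k_1\geq0.05\,T/\log T$ with $T=5/\sqrt\beta$, which is unbounded as $\beta\to0$.

\end{document}
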